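\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\normalfont(\alph*)}

\begin{document}

\title{Mean-field Opinion Dynamics in Directed Random Graphs\\ with Arbitrary Stubbornness}
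\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Friedkin--Johnsen model, agents repeatedly average their intrinsic opinion with the opinions of the agents they listen to. When the network is uncertain, a decision-maker would like to replace it by its average. Guti\'errez-Ram\'irez, Salas and Verdugo justified this for Erd\H{o}s--R\'enyi graphs in which all agents have a fixed minimum level of stubbornness. Without such a minimum, influence travels across the whole network, and in a directed network the random asymmetries met on the way can add up.

We show that effective resistance controls this effect. Consider any directed random graph on $n$ agents with independent arcs whose law is homogeneous, meaning that any two potential neighbors can be exchanged by a symmetry. Let $R$ be the largest effective resistance of the average network. For every choice of stubbornness and intrinsic opinions, the stable opinion is within $O(\sqrt{R\log n})$ of the mean-field one in the $\ell_\infty$-norm, in expectation and with high probability. No spectral gap or lattice structure is needed. When this bound is small and arc probabilities are at most $1/2$, the worst-case error is $\Omega(\sqrt{R+\log(n)/d})$, where $d$ is the expected degree. The two bounds match for a large class of networks, including spatial ones in dimension at least two. Without homogeneity, the approximation can fail completely even when $R$ is polynomially small.
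\end{abstract}

\section{Introduction}

Someone who wishes to act on public opinion seldom knows who listens to whom. What can be estimated is how likely one person is to listen to another, given for instance their locations or interests. Listening is also typically one-way. It is therefore natural to study opinion formation on a directed random graph $G$ with prescribed arc probabilities $p=(p_{vw})$.

We consider the dynamics of Friedkin and Johnsen \cite{FJ}; see also \cite{DeGroot,GS}. Each agent $i$ has an intrinsic opinion $x_i(0)\in[0,1]$. At every step, the agent puts weight $\alpha_i$ on the average opinion of its out-neighbors and weight $1-\alpha_i$, its \emph{stubbornness}, on $x_i(0)$. The opinions converge to a stable vector $x(G,\infty)$. A decision-maker chooses a policy $\theta$, which may alter both $\alpha$ and $x(0)$, and faces the problem
\begin{equation}\label{eq:opt}
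\min_{\theta\in\Theta}\ \E\big(f(x(G,\infty),\theta)\big).
\end{equation}
The tractable alternative is to minimize $f(\bar x(\infty),\theta)$, where $\bar x(\infty)$ is the stable opinion of the \emph{mean-field} dynamics, in which the update matrix is replaced by its expectation. The price of doing so is governed by
\begin{equation}\label{eq:err}
\err(p)=\sup_{\alpha\in[0,1)^n,\ x(0)\in[0,1]^n}\E\,\|x(G,\infty)-\bar x(\infty)\|_\infty .
\end{equation}
Indeed, if $f$ is $K$-Lipschitz in its first variable for the $\ell_\infty$-norm, an optimal mean-field policy solves \eqref{eq:opt} up to an additive error $2K\err(p)$.

Guti\'errez-Ram\'irez, Salas and Verdugo \cite{GSV} proved that $\|\E(x(G,\infty))-\bar x(\infty)\|_\infty\to0$ for Erd\H{o}s--R\'enyi graphs of expected degree $d\gg\log n$, provided that $\alpha_i\le\bar\alpha$ for all $i$ and a fixed $\bar\alpha<1$. They left open the case of unequal arc probabilities, the case of geometric networks, and concentration inequalities. Under their hypothesis, an opinion is essentially determined within a bounded number of steps from its holder. This excludes the classical situation in which a few stubborn agents compete for a population of followers, and a policy may well create that situation.

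When stubbornness is scarce, the global shape of the network matters, and directed graphs present a difficulty that undirected ones do not. Even if $p_{vw}=p_{wv}$, the two arcs are drawn separately. The random walk that carries influence thus has a random drift, is not reversible, and has no explicit stationary law. On a line, an arbitrarily weak random drift eventually dominates the walk \cite{Sinai}. The question we address is the following: \emph{Which directed random networks can be replaced by their average, whatever the stubbornness of the agents?}

\subsection{Our Contribution and Results}

We study \emph{homogeneous} models, in which any two potential neighbors can be exchanged by a permutation that preserves $p$ (Assumption \ref{ass:hom}). Examples are Erd\H{o}s--R\'enyi graphs, symmetric block models, and all models on an abelian group in which $p_{vw}$ is an even function of $v-w$. The last class includes spatial and small-world networks on tori. Only the law of the graph is homogeneous: the vectors $\alpha$ and $x(0)$ are arbitrary. Let $R$ be the largest effective resistance in the electrical network with conductances $p_{vw}$. Our main result (Theorem \ref{thm:main}) is that
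\[
\err(p)\le C\sqrt{R\log n}
\]
for an absolute constant $C$, together with a Gaussian tail bound.

The resistance is the right parameter for each of these models. If $R\log n$ is below an absolute constant and all $p_{vw}\le1/2$, then $\err(p)\ge c\sqrt{R+\log(n)/d}$ (Theorem \ref{thm:lower}). The bounds match when $R=O(1/d)$, a condition far weaker than expansion. As a consequence, the regime $d\gg\log n$ of \cite{GSV} suffices, with no assumption on stubbornness, for spatial networks in dimension at least two and for all homogeneous host graphs of moderate diameter (Corollary \ref{cor:examples}). Homogeneity cannot be weakened to the symmetry $p_{vw}=p_{wv}$ (Proposition \ref{prop:counter}).

The main result follows from a theorem about the stationary flow of the random walk on $G$ (Theorem \ref{thm:flow}). Homogeneity gives two exact identities: the stationary vector is uniform on average, and the stationary flow is reversible on average. If the stationary vector is within a constant factor of uniform, then resistance bounds its sensitivity to each arc, and so it is in fact very close to uniform. A continuity argument removes the premise of this implication. We then show that the flow concentrates in the norm dual to the Dirichlet energy. Finally, in Section \ref{sec:opinions}, we test the flow against the square root of a mean-field Green function, which turns this energy estimate into a bound for each agent.

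\subsection{Related Work}

Besides \cite{GSV}, the closest work is that of Xing and Johansson \cite{XJ}, on gossip dynamics over undirected graphs with independent edges. They allow general edge probabilities and obtain Euclidean bounds. They need either that every regular agent has many stubborn neighbors in expectation, or that the smallest eigenvalue of the expected grounded Laplacian exceeds a multiple of $\sqrt{d\log n}$. For a planar spatial network with arc probability $1/2$, asking the spectral gap to be that large would force $d\gtrsim n^{2/3}$. Mean-field bounds for personalized PageRank \cite{AKL} likewise degrade as the restart probability vanishes. Fraiman, Lin and Olvera-Cravioto \cite{FLO} study opinions on sparse directed graphs through their local limits.

Stationary laws of random directed graphs have been studied in rapidly mixing settings: Erd\H{o}s--R\'enyi graphs \cite{CF,BK26}, complete graphs with random weights \cite{CHR}, and general independent arcs under a singular value gap \cite{Kenter}. For slowly mixing networks, the main precedents concern isotropic random walks in random environment on lattices of dimension at least three \cite{BK,BZ}. Those works use renormalization to handle a fixed, uniformly small disorder in infinite volume. Our results do not imply theirs, since our degrees grow with $n$. On the other hand, ours need no lattice and are uniform over all absorption rates and boundary data. We know of no earlier bound of this kind for directed graphs.

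Several of our tools are borrowed. Resistance bounds the error of edge sampling in the work of Spielman and Srivastava \cite{SS}. Rescaling a directed Laplacian by its stationary vector is standard; see, e.g., \cite{CKPPSV}. Bounding a variance through the sensitivity to each edge is the method of Gloria and Otto \cite{GO} in reversible homogenization. The continuity argument is modeled on proofs of local laws for random matrices \cite{ESY}, and the logarithmic test function in Lemma \ref{lem:weight} goes back to Moser \cite{Moser}. Time reversal in law was exploited by Sabot \cite{Sabot} for Dirichlet environments.

\section{Notation and Preliminaries on Graphs}\label{sec:pre}

We write $[n]=\{1,\dots,n\}$ with $n\ge2$, $\one$ for the all-ones vector, and $\one_u$ for the $u$-th unit vector. Products, quotients and powers of vectors are entrywise, and $\ip fh$ is the scalar product. We set $\osc(f)=\max f-\min f$. For a random variable $U$, we set $\|U\|_{L^2}=(\E U^2)^{1/2}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

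\paragraph{Graphs notation.} An arc is an ordered pair of distinct elements of $[n]$. \emph{In every expression indexed by an arc $e$, the letters $v$ and $w$ denote its tail and its head.} We write $\nabla_ef=f_v-f_w$. For a directed graph $G$ on $[n]$, let $A_e\in\{0,1\}$ indicate that $e$ is present, and let $\deg^+$ and $\deg^-$ be the vectors of out-degrees and in-degrees. For a function $F$ of the graph, $F^{e+}$, $F^{e-}$ and $F^e$ denote its values after $e$ is inserted, deleted and flipped, respectively. A flip turns $G$ into $G^e$ and changes $A_e$ by $\sigma_e=1-2A_e$.

Given nonnegative arc weights $b$, define
\[
(L_bf)_v=\sum_{w}b_{vw}(f_v-f_w),\qquad \En_b(f,h)=\frac12\sum_e b_e\nabla_ef\,\nabla_eh,\qquad \En_b(f)=\En_b(f,f).
\]
If $b$ is symmetric, then $\ip h{L_bf}=\En_b(f,h)$. We call $b$ \emph{balanced} if $\sum_wb_{vw}=\sum_wb_{wv}$ for every $v$. In that case,
\begin{equation}\label{eq:balanced}
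\ip\one{L_bf}=\sum_eb_e\nabla_ef=0\qquad\text{and}\qquad \ip f{L_bf}=\En_b(f).
\end{equation}

\subsection{Random Graphs Model}

We write $G\sim\mathbb D(n,p)$ when the $A_e$ are independent with $\PP(A_e=1)=p_e$. A \emph{symmetry} of $p$ is a permutation $\gamma$ of $[n]$ such that $p_{\gamma(i)\gamma(j)}=p_{ij}$ for all $i\ne j$.

\begin{assumption}[Homogeneity]\label{ass:hom}
The pairs with $p_{vw}>0$ form a connected graph on $[n]$, and for each such pair some symmetry of $p$ exchanges $v$ and $w$.
\end{assumption}

Under this assumption $p$ is symmetric and its symmetries act transitively. In particular, $d=\sum_wp_{vw}$ does not depend on $v$.

For any symmetric connected $p$, write $\En=\En_p$. The effective resistance between $j$ and $k$ is the maximum of $(f_j-f_k)^2/\En(f)$ over nonconstant $f$. Equivalently, it is $\En(h)$, where $L_ph=\one_j-\one_k$. Let $R$ be its largest value over all pairs. Taking $f=\one_j$ shows that $R\ge1/d\ge1/n$ in the homogeneous case. For a vector $\mu$ with zero sum, let $\|\mu\|_-=\max\{\ip\mu f:\En(f)\le1\}$. Then $\|L_pf\|_-^2=\En(f)$, and
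\begin{equation}\label{eq:osc}
\osc(f)^2\le R\,\En(f),\qquad \|\mu\|_-\le\tfrac12\sqrt R\,\|\mu\|_1 .
\end{equation}

\begin{lemma}\label{lem:basis}
Let $h_1,\dots,h_{n-1}$ be an $\En$-orthonormal basis of $\{f\in\R^n:f_n=0\}$. For every $u\in[n]$ and every $\mu$ with zero sum,
\[
\sum_kh_k(u)^2\le R,\qquad \sum_k\ip\mu{h_k}^2=\|\mu\|_-^2,\qquad \sum_{k,l}\ip\mu{h_kh_l}^2\le4R\|\mu\|_-^2 .
\]
\end{lemma}
\begin{proof}
The second claim is Parseval's identity, and the first is the case $\mu=\one_u-\one_n$. For the third, write $\mu=L_pz$. Then $\ip\mu{h_kh_l}=\En(z,h_kh_l)=T_{kl}+T_{lk}$, where
\[
T_{kl}=\frac12\sum_ep_e\,\frac{h_k(v)+h_k(w)}2\,\nabla_ez\,\nabla_eh_l .
\]
By Bessel's inequality, $\sum_lT_{kl}^2\le\frac12\sum_ep_e\big(\frac{h_k(v)+h_k(w)}2\big)^2(\nabla_ez)^2$. Summing over $k$ and using the first claim gives $\sum_{k,l}T_{kl}^2\le R\,\En(z)=R\|\mu\|_-^2$.
\end{proof}

Except in Proposition \ref{prop:counter}, all proofs below take place under Assumption \ref{ass:hom} and the condition
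\begin{equation}\label{eq:regime}
R\log n\le c_0,
\end{equation}
where $c_0$ is a small absolute constant. The constants $c,C$ in these proofs do not depend on $c_0$, which is chosen last. Thus $R$ is small, $n$ is large, and each bound of the form $e^{-c/R}$ that we meet is at most $n^{-20}$.

\begin{proposition}\label{prop:chernoff}
The event $\mathcal S=\{\frac12\En(f)\le\En_A(f)\le2\En(f)\text{ for all }f\}$ satisfies $\PP(\mathcal S^c)\le e^{-1/(4R)}$.
\end{proposition}
\begin{proof}
This is the argument of \cite{SS}. The matrix Chernoff inequality \cite[Theorem 1.1]{Tropp} concerns a sum of independent positive semidefinite matrices of size at most $n$ and norm at most $r$, whose expectation is the identity. It says that the spectrum lies in $[1/2,2]$ except with probability $n(2/e)^{1/(2r)}+n(e/4)^{1/r}$. Apply it to the forms $\frac12A_e(\nabla_ef)^2$, written in the basis of Lemma \ref{lem:basis}, with $r=R/2$.
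\end{proof}

Let $F$ be a function of the graph with values in a Euclidean space. Since $\|F^e-F\|$ does not depend on $A_e$, the Efron--Stein inequality \cite[Theorem 3.1]{BLM} gives
\begin{equation}\label{eq:ES}
\E\|F-\E F\|^2\le\sum_ep_e(1-p_e)\,\E\|F^e-F\|^2\le\E\sum_eA_e\|F^e-F\|^2 .
\end{equation}
We also need a version of the entropy method that tolerates an exceptional event.

\begin{lemma}\label{lem:herbst}
Let $K\ge1$ with $KR\log n\le1/6$. Let $F$ take values in $[0,1]$, and let $\mathcal G$ be an event with $\PP(\mathcal G^c)\le e^{-1/(KR)}$. Suppose that one of the following holds throughout $\mathcal G$:
\begin{enumerate}
\item $\sum_e(A_e+p_e)(F-F^e)_+^2\le KR$;
\item $\sum_eA_e(F-F^e)^2\le KR$ and $\max_e|F-F^e|\le KR$.
\end{enumerate}
Then $\PP(F\ge\E F+\varepsilon)\le\exp(-\varepsilon^2/(16KR))$ for every $\varepsilon>0$.
\end{lemma}
\begin{proof}
Let $0<\lambda\le1/(4KR)$ and $\Ent(Y)=\E(Y\log Y)-\E Y\log\E Y$. Entropy is subadditive over independent coordinates \cite[Theorem 4.10]{BLM}. By Jensen's inequality, the entropy of $e^{\lambda F}$ in one coordinate is at most the covariance of $\lambda F$ and $e^{\lambda F}$ in that coordinate. Hence
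\[
\Ent(e^{\lambda F})\le\lambda^2\sum_ep_e(1-p_e)\,\E\big((F-F^e)^2e^{\lambda\max\{F,F^e\}}\big)\le\lambda^2\,\E(Ue^{\lambda F}).
\]
Here $U$ is the sum in (a) in the first case, and $U=\sum_eA_e(F-F^e)^2e^{\lambda|F-F^e|}$ in the second. The last inequality is checked term by term, averaging over $A_e$.

On $\mathcal G$ we have $U\le2KR$. Since $Ue^{\lambda F}\le2n^2e^{2\lambda}$ everywhere, the complement contributes at most $2n^2e^{-1/(2KR)}\le2/n\le2KR$ to the expectation. As $\E e^{\lambda F}\ge1$, we get $\Ent(e^{\lambda F})\le4KR\lambda^2\,\E e^{\lambda F}$. This says that $\lambda^{-1}\log\E e^{\lambda F}$ has derivative at most $4KR$, so $\log\E e^{\lambda(F-\E F)}\le4KR\lambda^2$. We may assume $\varepsilon\le1$, and Markov's inequality with $\lambda=\varepsilon/(8KR)$ concludes.
\end{proof}

\section{Opinion Dynamics and Main Results}\label{sec:model}

We use the directed model of \cite{GSV}. Let $W(G)$ be the stochastic matrix with $W_{vw}=A_{vw}/\deg^+(v)$ when $\deg^+(v)>0$, and $W_{vv}=1$ when $\deg^+(v)=0$. Given $\alpha\in[0,1)^n$, put $H(G)=\diag(\alpha)W(G)$ and $B=I-\diag(\alpha)$. The opinions evolve by
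\[
x(G,t+1)=H(G)x(G,t)+Bx(0),\qquad x(G,0)=x(0)\in[0,1]^n .
\]
All row sums of $H(G)$ are less than one, so the opinions converge to
\[
x(G,\infty)=(I-H(G))^{-1}Bx(0)\in[0,1]^n .
\]

\subsection{Mean-Field Dynamics}

Let $\overline W=\E(W(G))$. The mean-field dynamics use $\E(H(G))=\diag(\alpha)\overline W$ in place of $H(G)$, and converge to
\[
\bar x(\infty)=(I-\E(H(G)))^{-1}Bx(0).
\]

\subsection{Formal Statement of the Approximation Results}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $G\sim\mathbb D(n,p)$, where $p$ satisfies Assumption \ref{ass:hom}. For all $\alpha\in[0,1)^n$, $x(0)\in[0,1]^n$ and $\varepsilon>0$,
\[
\PP\Big(\|x(G,\infty)-\bar x(\infty)\|_\infty>C\sqrt{R\log n}+\varepsilon\Big)\le2n\,e^{-c\varepsilon^2/R}.
\]
Moreover, $\err(p)\le C\sqrt{R\log n}$.
\end{theorem}

Since the bounds are uniform, they extend to every $\alpha\in[0,1]^n\setminus\{\one\}$. For this, define the stable opinions as the limits of those for $\lambda\alpha$ as $\lambda\uparrow1$. This is the actual limit of the dynamics whenever $G$ is strongly connected, which under \eqref{eq:regime} has probability at least $1-e^{-c/R}$ (Theorem \ref{thm:flow}). In particular, the result covers DeGroot dynamics with any nonempty set of fully stubborn agents.

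\begin{theorem}\label{thm:lower}
Suppose that Assumption \ref{ass:hom} and condition \eqref{eq:regime} hold, and that $p_e\le1/2$ for every $e$. Then $\err(p)\ge c\sqrt{R+\log(n)/d}$.
\end{theorem}

\begin{corollary}\label{cor:examples}
Let $\Gamma$ be a connected graph on $[n]$ of degree $\Delta$, in which the endpoints of each edge can be exchanged by an automorphism. Keep each orientation of each edge independently with probability $q\le1/2$, and suppose that $d=q\Delta\gg\log n$. Then
\[
\err(p)=\Theta\big(\sqrt{\log(n)/d}\,\big)
\]
in each of the following cases:
\begin{enumerate}
\item $\Gamma$ is complete;
\item $\Delta\diam(\Gamma)^2\log n=O(n)$;
\item $\Gamma$ joins the points of $\mathbb Z_N^k$ at $\ell_\infty$-distance at most $r$, where $k\ge2$ is fixed and $1\le r\le N/4$.
\end{enumerate}
\end{corollary}
\begin{proof}
It suffices to show that $R=O(1/d)$. In case (a), $R=2/(qn)$. For (b), Tessera and Tointon \cite[Theorem 2.3]{TT} proved that, in a connected vertex-transitive graph with unit conductances, all resistances are at most $C(1/\Delta+\diam(\Gamma)^2\log(n)/n)$.

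In case (c), the eigenvalues of $L_p$ are indexed by the integer vectors $\xi\in(-N/2,N/2]^k$:
\[
\lambda_\xi=q\sum_{\|z\|_\infty\le r}\big(1-\cos(2\pi\ip\xi z/N)\big)=\Theta\big(d\min\{1,(r\|\xi\|_2/N)^2\}\big).
\]
The resistance between $0$ and $z$ is $\frac2n\sum_{\xi\ne0}(1-\cos(2\pi\ip\xi z/N))/\lambda_\xi$, so $R=\Theta(\frac1n\sum_{\xi\neq0}1/\lambda_\xi)$. Thus $dR$ has order $1+n/r^2$ for $k=1$, order $1+\log(N/r)/r^2$ for $k=2$, and order $1$ for $k\ge3$. When $k=2$, we also have $9r^2\ge d\gg\log n$.
\end{proof}

Dimension one behaves differently. For $k=1$ and $q=1/2$, the same computation gives $R=\Theta(1/d+n/d^3)$. The error then vanishes when $d\gg(n\log n)^{1/3}$, and in that range it is at least $c\sqrt{n/d^3}$.

Our last statement shows that symmetric arc probabilities are not enough, even for the expected opinion.

\begin{proposition}\label{prop:counter}
Along a sequence $n\to\infty$, there are symmetric arc probabilities with $R=O(n^{-1/13})$, and vectors $\alpha\in[0,1)^n$ and $x(0)\in[0,1]^n$, such that $\|\E(x(G,\infty))-\bar x(\infty)\|_\infty\to1$.
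\end{proposition}

Theorem \ref{thm:main} is proved in Section \ref{sec:opinions}. Theorem \ref{thm:lower} and Proposition \ref{prop:counter} are proved in Section \ref{sec:lower}.

\section{Mean-Field Approximation for the Stationary Flow}\label{sec:flow}

A vector $\pi\ge0$ with sum $n$ is \emph{stationary} for arc weights $b$ if the weights $\pi_vb_{vw}$ are balanced. Equivalently, $\ip\pi{L_bf}=0$ for all $f$. For $\tau>0$, the weights $A_e+\tau$ have a unique stationary vector $\pi^\tau$. Its entries are bounded rational functions of $\tau$, and they tend to $1$ as $\tau\to\infty$. Hence $\pi=\pi^0=\lim_{\tau\downarrow0}\pi^\tau$ exists for every graph and is stationary for $A$. This construction commutes with relabeling the agents, so transitivity gives
\begin{equation}\label{eq:mean}
\E(\pi^\tau_u)=1\qquad\text{for all }u\in[n]\text{ and }\tau\ge0.
\end{equation}
Let $M^\tau=\diag(\pi^\tau)L_{A+\tau}$ and $M=M^0$. Thus $M$ is the Laplacian of the \emph{stationary flow} $\pi_vA_{vw}$, to which \eqref{eq:balanced} applies. This section is devoted to the following theorem.

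\begin{theorem}\label{thm:flow}
Suppose that Assumption \ref{ass:hom} and condition \eqref{eq:regime} hold.
\begin{enumerate}
\item The event $\Omega=\mathcal S\cap\{\|\pi-\one\|_\infty<1/2\}$ satisfies $\PP(\Omega^c)\le e^{-c/R}$, and on it $G$ is strongly connected. Moreover, $\E(\pi_u-1)^2\le CR$ for every $u$, and $\|\pi-\one\|_\infty\le C\sqrt{R\log n}$ with probability at least $1-n^{-10}$.
\item We have $\E(M)=L_m$ for symmetric weights $m$ with $|m_e-p_e|\le CRp_e$. For every deterministic $\psi\in\R^n$,
\[
\E\|(M-L_p)\psi\|_-^2\le CR\,\En(\psi).
\]
\item Let $\ell$ be the solution with zero sum of $L_p\ell=\deg^--\deg^+$. Then $\|\pi_u-1-\ell_u\|_{L^2}\le CR$ for every $u$.
\end{enumerate}
\end{theorem}

The weight of agent $u$ in a DeGroot consensus is proportional to $\pi_u\deg^+(u)$. Part (c) therefore says that, to first order, these weights can be computed from the degrees and the average network.

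We begin with the effect of one arc. Call $G$ \emph{$\tau$-tame} if $\frac13\En\le\En_A\le3\En$ and all entries of $\pi^\tau$ lie in $[1/3,3]$. We say \emph{tame} when $\tau=0$. By \eqref{eq:osc}, one flip changes $\En_A$ by at most $\frac R2\En$. So the first condition holds for $G$ and for every $G^e$ whenever $G\in\mathcal S$.

\begin{lemma}\label{lem:flip}
Let $G$ be $\tau$-tame, and omit $\tau$ from the notation.
\begin{enumerate}
\item The range of $M$ is the space of vectors with zero sum. For every $y$, we have $\En(y)\le81\|My\|_-^2$ and $\osc(y)\le5R\|My\|_1$.
\item Given $f\in\R^n$, let $\mu_f=\pi f-\frac1n\ip\pi f\pi$ and let $y$ solve $My=\mu_f$. Then $\ip{\pi^e-\pi}f=-\sigma_e\pi^e_v\nabla_ey$ for every arc $e$.
\item We have $\|\pi^e-\pi\|_\infty\le CR$ for every $e$, and $\sum_e(A_e+p_e)\ip{\pi^e-\pi}f^2\le C\|\mu_f\|_-^2$. In particular, $\sum_e(A_e+p_e)(\pi_u^e-\pi_u)^2\le CR$ for every $u$.
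\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \eqref{eq:balanced}, $My$ has zero sum and
\[
\tfrac19\En(y)\le\tfrac13\En_A(y)\le\ip y{My}\le\En(y)^{1/2}\|My\|_- .
\]
Hence the kernel of $M$ consists of the constants, which identifies the range. The energy bound follows, and \eqref{eq:osc} gives the oscillation bound.

(b) We have $L_{A+\tau}y=f-\frac1n\ip\pi f\one$. Flipping $e$ adds $\sigma_e(\nabla_ey)\one_v$ to the left-hand side. The resulting vector is orthogonal to $\pi^e$, whose entries sum to $n$. This is the claim.

(c) For $f=\one_u$ we have $\|\mu_f\|_1\le2\pi_u\le6$. Parts (a) and (b) then give $|\pi^e_u-\pi_u|\le30R\,\pi^e_v$. The case $u=v$ shows that $\pi^e_v\le4$, and so $\|\pi^e-\pi\|_\infty\le120R$. For general $f$, part (b) bounds the sum by $16\sum_e(A_e+p_e)(\nabla_ey)^2\le128\,\En(y)$, and (a) applies. Finally, $\|\mu_{\one_u}\|_-^2\le9R$ by \eqref{eq:osc}.
\end{proof}

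The next proposition shows that a weak bound on $\pi^\tau$ improves itself. Set
\[
Z_\tau=\|\pi^\tau-\one\|_\infty,\qquad \Phi(\tau)=\E\min\{Z_\tau,1/2\},\qquad \Omega_\tau=\mathcal S\cap\{Z_\tau<1/2\}.
\]

\begin{proposition}\label{prop:boot}
If $\tau\ge0$ and $\Phi(\tau)\le1/4$, then
\[
\PP(\Omega_\tau^c)\le e^{-c/R},\qquad \max_u\E(\pi_u^\tau-1)^2\le CR,\qquad \PP\big(Z_\tau>C\sqrt{R\log n}\big)\le n^{-10}.
\]
In particular, $\Phi(\tau)\le1/8$.
\end{proposition}
\begin{proof}
We omit $\tau$ from $\pi$ and $Z$. We first check that $F=\min\{Z,1/2\}$ satisfies condition (a) of Lemma \ref{lem:herbst} on $\mathcal S$. Let $G\in\mathcal S$. There is nothing to prove unless $F^e<F$ for some $e$. In that case $Z^e<1/2$, so $G^e$ is $\tau$-tame. Lemma \ref{lem:flip}(c), applied to $G^e$, gives $Z\le1/2+CR\le2/3$. Hence $G$ is $\tau$-tame too. Choose $u$ with $Z=|\pi_u-1|$. For every arc $e'$ we have $(F-F^{e'})_+\le|\pi_u-\pi_u^{e'}|$, and Lemma \ref{lem:flip}(c) yields the condition.

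Since $\E F\le1/4$, Lemma \ref{lem:herbst} and Proposition \ref{prop:chernoff} give $\PP(Z\ge1/2)\le e^{-c/R}$. This proves the first bound.

Graphs in $\Omega_\tau$ are $\tau$-tame, and $0\le\pi_u\le n$ for all graphs. By \eqref{eq:mean}, \eqref{eq:ES} and Lemma \ref{lem:flip}(c),
\[
\E(\pi_u-1)^2\le CR+n^4\,\PP(\Omega_\tau^c)\le CR .
\]
Thus $\min\{|\pi_u-1|,1\}$ has mean at most $C\sqrt R$. It also satisfies condition (a) of Lemma \ref{lem:herbst} on $\Omega_\tau$. Taking $\varepsilon=C\sqrt{R\log n}$ and a union bound over $u$ gives the third bound. Finally, $\Phi(\tau)\le C\sqrt{c_0}+n^{-10}\le1/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flow}]
(a) The function $\Phi$ is continuous on $[0,\infty)$ and tends to zero at infinity. By Proposition \ref{prop:boot}, it takes no value in $(1/8,1/4]$. Therefore $\Phi(0)\le1/8$, and the proposition applies at $\tau=0$. A graph in $\Omega$ is weakly connected and its arcs carry positive balanced weights, so it is strongly connected.

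We record two consequences of (a) and Lemma \ref{lem:flip}(c). First, on $\Omega$ the graph $G$ and all graphs $G^e$ are tame. Second, for every $e$ and $u$,
\begin{equation}\label{eq:insert}
\|\pi_u^{e\pm}-\pi_u\|_{L^2}\le CR,\qquad \|\pi_u^{e\pm}-1\|_{L^2}\le C\sqrt R .
\end{equation}

(b) We have $\E(M)=L_m$ with $m_e=\E(\pi_vA_e)=p_e\E(\pi_v^{e+})$. By \eqref{eq:mean} and \eqref{eq:insert}, $|m_e-p_e|\le CRp_e$. If $p_{vw}>0$, a symmetry exchanging $v$ and $w$ shows that $m_{vw}=m_{wv}$. Since $m$ and $p$ are both symmetric, Cauchy--Schwarz gives
\begin{equation}\label{eq:Lm}
\|(L_m-L_p)\psi\|_-\le CR\,\En(\psi)^{1/2}.
\end{equation}

It remains to bound the variance of $J=M\psi=\pi\,L_A\psi$. Take the basis of Lemma \ref{lem:basis} and put $f_k=h_k\,L_A\psi$. Then
\[
\ip{J^e-J}{h_k}=\ip{\pi^e-\pi}{f_k}+\sigma_e\pi_v^e\,h_k(v)\nabla_e\psi .
\]
We square this identity, multiply by $A_e$, and sum over $k$ and $e$. On $\Omega$, Lemmas \ref{lem:basis} and \ref{lem:flip}(c) give
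\[
\sum_eA_e\|J^e-J\|_-^2\le C\sum_k\|\mu_{f_k}\|_-^2+CR\,\En(\psi).
\]
Since $\pi f_k=h_kJ$, we have
\[
\ip{\mu_{f_k}}{h_l}=\ip J{h_kh_l}-\ip J{h_k}\ip{\pi/n}{h_l}.
\]
Jensen's inequality gives $\sum_l\ip{\pi/n}{h_l}^2\le R$. So Lemma \ref{lem:basis} yields $\sum_k\|\mu_{f_k}\|_-^2\le10R\|J\|_-^2$.

For every graph, $\|J\|_1\le n^2\osc(\psi)$, and hence $\|J\|_-^2\le n^4\En(\psi)$. The event $\Omega^c$ thus contributes at most $R\,\En(\psi)$ to \eqref{eq:ES}. Writing $V=\E\|J-\E J\|_-^2$, we obtain
\[
V\le CR\big(\E\|J\|_-^2+\En(\psi)\big)=CR\big(V+\|L_m\psi\|_-^2+\En(\psi)\big).
\]
By \eqref{eq:Lm}, $\|L_m\psi\|_-^2\le2\En(\psi)$. Since $CR\le1/2$, it follows that $V\le CR\,\En(\psi)$. Together with \eqref{eq:Lm}, this proves (b).

(c) Let $L_ph=\one_u-\one/n$, so that $\En(h)\le R$ and $\osc(h)\le R$ by \eqref{eq:osc}. Then $\ell_u=\ip h{L_p\ell}=-\sum_eA_e\nabla_eh$. Hence $F=\pi_u-1-\ell_u$ has mean zero. On $\Omega$, let $My=\mu_{\one_u}$. By Lemma \ref{lem:flip}(b),
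\[
\sigma_e(F^e-F)=\pi_v^e\,\nabla_e(h-y)+(1-\pi_v^e)\nabla_eh .
\]
Off $\Omega$ we use $|F^e-F|\le n+1$. Now \eqref{eq:ES} and \eqref{eq:insert} give
\[
\E F^2\le C\,\E\big(\En(y-h);\Omega\big)+CR\,\En(h)+R^2 .
\]
Moreover,
\[
M(y-h)=\big[(\pi_u-1)(\one_u-\pi/n)+(\one-\pi)/n\big]-(M-L_p)h .
\]
By (a), the $\ell_1$-norm of the bracket has second moment at most $CR$. Hence \eqref{eq:osc} and (b) give $\E(\|M(y-h)\|_-^2;\Omega)\le CR^2$. Lemma \ref{lem:flip}(a) finishes the proof.
\end{proof}

\section{Mean-Field Approximation for the Stable Opinions}\label{sec:opinions}

In this section we assume that $0<\alpha_v<1$ for all $v$. We abbreviate
\[
x=x(G,\infty),\quad \bar x=\bar x(\infty),\quad s=x(0),\quad D=\deg^+,\quad \delta=\one-\alpha,\quad \beta=\delta/\alpha .
\]
For every graph, the fixed point equation gives $x-Wx=\delta(s-Wx)=\beta(s-x)$. Therefore
\begin{equation}\label{eq:fixed}
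L_Ax=\beta D(s-x),\qquad |(L_Ax)_v|\le\delta_vD_v .
\end{equation}
For any arc $e$, present or not, let $\rho_e=(Wx)_v-x_w$. Then
\begin{equation}\label{eq:rho}
\rho_e=\nabla_ex+\beta_v(x_v-s_v),\qquad |\rho_e|\le\osc(x)\le1,\qquad |\rho_e|\le|\nabla_ex|+\delta_v .
\end{equation}

\subsection{Concentration Around the Expected Opinion}

\begin{lemma}\label{lem:sens}
On $\Omega$, for every arc $e$ and every agent $i$,
\[
\osc(x^e-x)\le CR(|\nabla_ex|+\delta_v),\qquad \|x^e-x\|_\infty\le CR,\qquad \sum_eA_e(x_i^e-x_i)^2\le CR .
\]
\end{lemma}
\begin{proof}
Consider first any tame graph. We have $\pi_vD_v=\ip{\one_v}{M\one_v}\ge d/9$, so $D_v\ge1/(27R)$. Define the Green matrix
\[
g=(L_A+\diag(\beta D))^{-1}=(I-H)^{-1}\diag(\alpha/D),
\]
whose entries are nonnegative, and let $\kappa=\ip\pi{\beta D}>0$. The column $y=g\one_v$ satisfies $My=\pi_v\one_v-\pi\beta Dy$. This vector has zero sum, so $\ip{\pi\beta D}y=\pi_v$. It follows that $\|My\|_1\le6$ and $\min y\le3/\kappa$. By \eqref{eq:fixed}, we also have $\|Mx\|_1\le\kappa$. Lemma \ref{lem:flip}(a) and \eqref{eq:osc} now give
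\begin{equation}\label{eq:green}
\osc(g\one_v)\le30R,\qquad g_{iv}\le3/\kappa+30R,\qquad \osc(x)\le5R\kappa,\qquad \En(x)\le CR\kappa^2 .
\end{equation}

Now let $G\in\Omega$, so that $G$ and $G^e$ are tame. By \eqref{eq:rho}, substituting $x$ into the equation \eqref{eq:fixed} of $G^e$ leaves the residual $\sigma_e\rho_e\one_v$. Using this also with the two graphs exchanged,
\[
x^e-x=-\sigma_e\rho_e\,g^e\one_v=-\sigma_e\rho_e(G^e)\,g\one_v .
\]
The first expression gives $\osc(x^e-x)\le30R|\rho_e|$, which proves the first claim. Since $(W^ex)_v-x_w=\rho_eD_v/D_v^e$, it also gives
\[
|\rho_e(G^e)|\le|\rho_e|D_v/D^e_v+\osc(x^e-x)\le2|\rho_e| .
\]
The second expression then yields $|x_i^e-x_i|\le2g_{iv}|\rho_e|$. By \eqref{eq:green}, this is at most
\[
2(3/\kappa+30R)\min\{1,5R\kappa\}\le90R,
\]
which proves the second claim.

For the third claim, we must bound $\sum_vg_{iv}^2q_v$, where
\[
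q_v=\sum_wA_{vw}\rho_{vw}^2=D_v\big((W(x^2))_v-(Wx)_v^2\big)\le\sum_wA_{vw}(x_v-x_w)^2 .
\]
If $R\kappa\le1$, then $g_{iv}\le33/\kappa$ and $\sum_vq_v\le C\En(x)\le CR\kappa^2$, which suffices. If $R\kappa>1$, then $g_{iv}\le33R$. By convexity, $x^2\le\alpha(Wx)^2+\delta$, that is, $(I-H)(x^2)+\alpha q/D\le\delta$. The nonnegative matrix $(I-H)^{-1}$ maps $\delta$ to $\one$. Applying it gives $x_i^2+\sum_vg_{iv}q_v\le1$, which again suffices.
\end{proof}

We apply \eqref{eq:ES} to $x_i$, and Lemma \ref{lem:herbst}(b) to $x_i$ and $1-x_i$. This gives
\begin{equation}\label{eq:conc}
\Var(x_i)\le CR,\qquad \PP(|x_i-\E x_i|\ge\varepsilon)\le2e^{-c\varepsilon^2/R}.
\end{equation}

\subsection{Identification of the Expected Opinion}

Let $b_e=d\,\overline W_{vw}$, so that $L_b=d(I-\overline W)$ and
\begin{equation}\label{eq:mf}
L_b\bar x=d\beta(s-\bar x).
\end{equation}
The weights $b$ are symmetric by Assumption \ref{ass:hom}. We have $\overline W_{vw}=p_e\E(1/(1+S))$, where $S=D_v-A_e$ has mean in $[d-1,d]$. By Jensen's inequality and independence,
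\[
\frac1{d+1}\le\E\frac1{1+S}=\int_0^1\E(z^S)\,dz\le\int_0^1e^{-(d-1)(1-z)}dz\le\frac1{d-1}.
\]
Hence $|b_e-p_e|\le CRp_e$, and in particular $\En\le2\En_b$.

Fix an agent $i$. Let $\bar g=(L_b+\diag(d\beta))^{-1}\one_i\ge0$ and $\nu=d\beta\bar g$. Then $L_b\bar g=\one_i-\nu$, so $\nu$ is a probability vector. The entries of $\bar g$ are huge when stubbornness is scarce, so we work with
\[
\varphi=\bar g-(\min\bar g)\one+n^{-2}\one,\qquad \psi=\sqrt\varphi .
\]

\begin{lemma}\label{lem:weight}
We have $n^{-2}\le\varphi_v\le1$ for all $v$, $\ \sum_vd\,\delta_v\varphi_v\le2$, and $\En(\psi)\le\log n$.
\end{lemma}
\begin{proof}
By \eqref{eq:osc}, $\osc(\bar g)^2\le2R\,\En_b(\bar g)=2R\ip{\one_i-\nu}{\bar g}\le2R\osc(\bar g)$. This gives the first claim. The second follows from $\delta_v\varphi_v\le\beta_v\bar g_v+n^{-2}$. For the third, we use the inequality $4(\sqrt y-\sqrt z)^2\le(y-z)(\log y-\log z)$ for $y,z>0$:
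\[
\En(\psi)\le2\En_b(\psi)\le\tfrac12\En_b(\varphi,\log\varphi)=\tfrac12\ip{\one_i-\nu}{\log\varphi}\le\log n .\qedhere
\]
\end{proof}

Put
\[
\eta=\sqrt{R\log n},\qquad \xi_e=\|\nabla_ex\|_{L^2},\qquad X=\sum_ep_e\varphi_v\xi_e^2 .
\]
Theorem \ref{thm:flow}(b) controls $M$ only on deterministic vectors, whereas $x$ depends on $G$. The next lemma overcomes this by moving $M$ from $x$ onto $\psi$.

\begin{lemma}\label{lem:key}
For $f=x$ and for $f=x^2$, we have $\big|\E\ip\varphi{(M-L_b)f}\big|\le C\eta(1+\sqrt X)$.
\end{lemma}
\begin{proof}
We will use the two estimates
\begin{equation}\label{eq:sums}
\sum_ep_e|\nabla_e\varphi|\,\xi_e\le C\sqrt{X\log n},\qquad \sum_ep_e|\nabla_e\varphi|(\delta_v+n^{-2})\le C\log n .
\end{equation}
For the first, $\nabla_e\varphi=(\psi_v+\psi_w)\nabla_e\psi$ and the symmetry of $p$ and $\xi$ show that the sum equals $2\sum_ep_e|\nabla_e\psi|\psi_v\xi_e$. For the second, use $|\nabla_e\varphi|\le2\psi_v|\nabla_e\psi|+(\nabla_e\psi)^2$. Both then follow from Cauchy--Schwarz and Lemma \ref{lem:weight}.

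Let $z=f-\E f$. Since $|\nabla_ef|\le2|\nabla_ex|$, both $|\nabla_e\E f|$ and $\|\nabla_ez\|_{L^2}$ are at most $2\xi_e$. By \eqref{eq:conc}, $\|z_u\|_{L^2}\le C\sqrt R$ for every $u$. We decompose
\[
\E\ip\varphi{(M-L_b)f}=\ip\varphi{(L_m-L_b)\E f}+\E\ip\varphi{Mz}.
\]
Because $m$ and $b$ are symmetric, the first term equals $\frac12\sum_e(m_e-b_e)\nabla_e\varphi\,\nabla_e\E f$. By \eqref{eq:sums}, its absolute value is at most $CR\sqrt{X\log n}$. For the second term, we use the identity
\begin{equation}\label{eq:swap}
\ip\varphi{Mz}=-2\ip{\psi z}{M\psi}+\sum_e\pi_vA_e\,z_v(\nabla_e\psi)^2+\sum_e\pi_vA_e\,\nabla_e\varphi\,\nabla_ez .
\end{equation}
It holds for every graph. Indeed, $2\psi_v\nabla_e\psi-(\nabla_e\psi)^2=\nabla_e\varphi$, so the difference of the two sides is $\sum_e\pi_vA_e\nabla_e(\varphi z)$, which vanishes by \eqref{eq:balanced}. We bound the expectations of the three terms in \eqref{eq:swap}.

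\emph{First term.} From $\nabla_e(\psi z)=\psi_v\nabla_ez+z_w\nabla_e\psi$, we get $\E\,\En(\psi z)\le4X+C\eta^2$. Since $\E z=0$, Theorem \ref{thm:flow}(b) and Lemma \ref{lem:weight} give
\[
|\E\ip{\psi z}{M\psi}|=|\E\ip{\psi z}{(M-L_p)\psi}|\le\big(\E\,\En(\psi z)\big)^{1/2}\big(CR\,\En(\psi)\big)^{1/2}\le C\eta(1+\sqrt X).
\]

\emph{Second term.} For any random variable $U$ of mean zero,
\[
\E(\pi_vA_eU)=p_e\E(\pi_v^{e+}U^{e+})=p_e\E\big((\pi_v^{e+}-1)U\big)+p_e\E\big(\pi_v^{e+}(U^{e+}-U)\big).
\]
By \eqref{eq:insert}, it follows that
\begin{equation}\label{eq:cov}
|\E(\pi_vA_eU)|\le Cp_e\big(\sqrt R\,\|U\|_{L^2}+\|U^e-U\|_{L^2}\big).
\end{equation}
For $U=z_v$, Lemma \ref{lem:sens} and $\PP(\Omega^c)\le n^{-20}$ bound the right-hand side by $CRp_e$. The second term therefore contributes at most $CR\,\En(\psi)\le C\eta^2$.

\emph{Third term.} Take $U=\nabla_ez$. On $\Omega$, Lemma \ref{lem:sens} gives $|U^e-U|\le CR(|\nabla_ex|+\delta_v)$. For $f=x^2$, this uses $\nabla_ef=(x_v+x_w)\nabla_ex$ and the first two claims of that lemma. Hence $\|U^e-U\|_{L^2}\le CR(\xi_e+\delta_v+n^{-2})$. By \eqref{eq:cov} and \eqref{eq:sums}, the third term contributes at most $C\eta\sqrt X+C\eta^2$.
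\end{proof}

The case $f=x^2$ now bounds $X$ itself.

\begin{lemma}\label{lem:X}
We have $X\le C$.
\end{lemma}
\begin{proof}
Let $Y=\sum_e\varphi_v\E(\pi_vA_e(\nabla_ex)^2)$. Since $(\nabla_ex)^2=2x_v\nabla_ex-\nabla_e(x^2)$,
\[
Y=2\,\E\ip{\varphi x}{Mx}-\E\ip\varphi{M(x^2)} .
\]
We have $\E(\pi_vD_v)=\sum_wm_{vw}\le2d$. So \eqref{eq:fixed} and Lemma \ref{lem:weight} bound the first term by $8$. Also, $\ip\varphi{L_b(x^2)}=\ip{\one_i-\nu}{x^2}\in[-1,1]$. Lemma \ref{lem:key} therefore gives $Y\le9+C\eta(1+\sqrt X)$.

On the other hand, $Y=\sum_ep_e\varphi_v\E\big(\pi_v^{e+}(\nabla_ex^{e+})^2\big)$. On $\Omega$ we have $\pi_v^{e+}\ge1/3$, and Lemma \ref{lem:sens} implies $|\nabla_ex|\le2|\nabla_ex^{e+}|+\delta_v$. Hence
\[
X\le24Y+2\sum_vd\,\delta_v^2\varphi_v+n^2\,\PP(\Omega^c)\le C+C\sqrt X .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If \eqref{eq:regime} fails, the theorem is trivial once its constant $C$ is at least $c_0^{-1/2}$. So assume \eqref{eq:regime}. Both stable opinions are continuous in $\alpha\in[0,1)^n$, so we may also assume that all $\alpha_v>0$.

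The matrix $L_b+\diag(d\beta)$ is symmetric. Thus \eqref{eq:mf} gives $x_i-\bar x_i=\ip{\bar g}{L_bx+d\beta(x-s)}$. By \eqref{eq:fixed}, $Mx+\pi\beta D(x-s)=0$. Subtracting, we obtain
\[
x_i-\bar x_i=\ip\varphi{(L_b-M)x}+\sum_v\nu_v\Big(1-\frac{\pi_vD_v}d\Big)(x_v-s_v).
\]
Here $\bar g$ could be replaced by $\varphi$ because $(L_b-M)x$ has zero sum. By Lemmas \ref{lem:key} and \ref{lem:X}, the expectation of the first term is at most $C\eta$ in absolute value. For the second, recall that $\nu$ is a probability vector and that $\Var(D_v/d)\le1/d\le R$. By Theorem \ref{thm:flow}(a),
\[
\E\Big|1-\frac{\pi_vD_v}d\Big|\le\|1-\pi_v\|_{L^2}+\|\pi_v\|_{L^2}\Big\|1-\frac{D_v}d\Big\|_{L^2}\le C\sqrt R .
\]
Hence $|\E x_i-\bar x_i|\le C\eta$ for every $i$. The tail bound follows from \eqref{eq:conc} and a union bound. Integrating it gives the bound on $\err(p)$.
\end{proof}

\section{Limits of the Mean-Field Approximation}\label{sec:lower}

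Two barely stubborn agents are enough to detect a distortion of the stationary law.

\begin{lemma}\label{lem:consensus}
Let $Q$ be an irreducible stochastic matrix with positive invariant row vector $\omega$. Fix $j\ne k$ and $K>0$. Give stubbornness $\varepsilon$ to $j$, $K\varepsilon$ to $k$, and $\varepsilon^2$ to all other agents. As $\varepsilon\downarrow0$, every entry of the solution of $x=\alpha\,Qx+(\one-\alpha)\one_j$ tends to $\omega_j/(\omega_j+K\omega_k)$.
\end{lemma}
\begin{proof}
We have $x\in[0,1]^n$ and $x-Qx=\beta(\one_j-x)\to0$. So every limit point of $x$ is constant. Moreover, $\ip\omega{\beta(\one_j-x)}=0$. Dividing by $\varepsilon$ and passing to the limit identifies the constant.
\end{proof}

\subsection{Lower Bound for Homogeneous Models}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We prove the two bounds separately.

\emph{The bound $c\sqrt R$.} Choose $j,k$ at resistance $R$, and let $L_ph=\one_j-\one_k$. Then $\En(h)=R$ and $\osc(h)\le R$. On $\Omega$, the vector $\omega=\pi D/d$ is invariant for $W(G)$. The vector $\one$ is invariant for the symmetric matrix $\overline W$. Lemma \ref{lem:consensus} with $K=1$ gives
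\begin{equation}\label{eq:low}
\err(p)\ge\E\Big(\frac{|\omega_j-\omega_k|}{2(\omega_j+\omega_k)};\Omega\Big).
\end{equation}
We have $\omega_u-1=(\pi_u-1)+(D_u/d-1)+(\pi_u-1)(D_u/d-1)$. Parts (a) and (c) of Theorem \ref{thm:flow} then give $\E|\omega_j-\omega_k-S|\le CR$, where
\[
S=\ell_j-\ell_k+\frac{D_j-D_k}d=\sum_e\chi_e(A_e-p_e),\qquad \chi_e=-\nabla_eh+\frac{(\one_j-\one_k)_v}d .
\]
Every pair other than $\{j,k\}$ has an orientation whose tail is outside $\{j,k\}$. Since $p_e\le1/2$, it follows that $\Var(S)\ge\frac12(\En(h)-R^2)\ge R/4$. Also $|\chi_e|\le2R$, so
\[
\E S^4\le3\Var(S)^2+4R^2\Var(S)\le4\Var(S)^2 .
\]
By the Paley--Zygmund inequality, $\PP(|S|\ge\sqrt R/4)\ge1/8$. By Markov's inequality, each of the events $|\omega_j-\omega_k-S|>\sqrt R/8$ and $\omega_j+\omega_k>3$ has probability at most $C\sqrt R$. Hence \eqref{eq:low} is at least $c\sqrt R$.

\emph{The bound $c\sqrt{\log(n)/d}$.} By \eqref{eq:regime}, $d\ge\log(n)/c_0$. A uniformly random choice and Hoeffding's inequality thus provide $s\in\{0,1\}^n$ with $d/3\le\sum_wp_{vw}s_w\le2d/3$ for all $v$. Take $x(0)=s$ and $\alpha=\frac14\one$. Then $\|\bar x-s\|_\infty\le1/4$. Subtracting the two fixed point equations gives
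\[
\|(W-\overline W)\bar x\|_\infty\le5\|x-\bar x\|_\infty .
\]
The variables
\[
S_v=D_v\big((W-\overline W)\bar x\big)_v=\sum_wA_{vw}\big(\bar x_w-(\overline W\bar x)_v\big)
\]
are independent. For each $v$, the coefficients have absolute value at least $1/4$ on one of the two level sets of $s$. Hence $V=\Var(S_v)\ge d/96$.

Let $T=\pm(S_v-\E S_v)$, with the sign of $\E S_v$, or either sign if $\E S_v=0$. For $|y|\le1$ we have $1+y+y^2/3\le e^y\le1+y+y^2$. So $e^{\lambda^2V/4}\le\E e^{\lambda T}\le e^{\lambda^2V}$ for $0\le\lambda\le1$. Choose $\lambda$ with $\lambda^2V=\frac18\log n$, so that $\lambda\le1/2$. By Paley--Zygmund, $e^{\lambda T}\ge\frac12\E e^{\lambda T}$ with probability at least $\frac14e^{-4\lambda^2V}=\frac14n^{-1/2}$. On this event, $|S_v|\ge T\ge c\sqrt{d\log n}$.

By independence, the event occurs for some $v$ with probability at least $1-e^{-\sqrt n/4}$. By the Chernoff bound, all $D_v\le2d$ with probability at least $1-ne^{-d/3}$. When both happen, $\|x-\bar x\|_\infty\ge c\sqrt{\log(n)/d}$.
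\end{proof}

\subsection{Failure Without Homogeneity}

Without homogeneity, the average stationary flow need not be reversible, and the randomness of the arcs can create a systematic drift. The following construction repeats a small drift many times.

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Let $r$ be a large integer, $T=2r^4$ and $N=r^9$. Take disjoint blocks $U_0,\dots,U_T$, with $|U_l|=r$ for even $l$ and $|U_l|=2r$ for odd $l$. Between $U_{l-1}$ and $U_l$, place $N$ \emph{bridges}, each made of two new agents $u,u'$. Join $u$ to all of $U_{l-1}$, and $u'$ to all of $U_l$, in both directions and with probability one. Set $p_{uu'}=p_{u'u}$ equal to $1/2$ for odd $l$ and to $1$ for even $l$. All other probabilities are zero. Then $n=\Theta(r^{13})$.

Any agent can send a unit flow to the uniform distribution on a nearest block with energy $O(1/r)$. The uniform distributions on consecutive blocks are joined by edge-disjoint unit flows, each of energy at most $4/N$. Thomson's principle gives $R=O(1/r+T/N)=O(n^{-1/13})$.

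Let $Q$ be either $\overline W$ or $W(G)$ for a strongly connected $G$, and let $\omega$ be its stationary law. The agents of a block are indistinguishable, so all arcs leaving $U_l$ carry the same stationary flow $\lambda_l$. For a bridge, write $y=Q_{uu'}$ and $z=Q_{u'u}$. A walk entering the bridge at $u$ crosses it with probability $y(1-z)/(1-yz)$, and symmetrically for $u'$. In stationarity, crossings in the two directions are equally frequent. Therefore
\[
\frac{\lambda_l|U_l|}{\lambda_{l-1}|U_{l-1}|}=\sum\frac{y(1-z)}{1-yz}\Big/\sum\frac{z(1-y)}{1-yz},
\]
where the sums run over the $N$ bridges between the two blocks.

For even $l$, this ratio is the same for $W(G)$ and $\overline W$. For odd $l$, put $a=1/(r+1)$ and $b=1/(2r+1)$. Under $\overline W$ we have $(y,z)=(a/2,b/2)$, and the ratio is $\frac{a(2-b)}{b(2-a)}$. Under $W(G)$, the pairs $(y,z)$ are independent and uniform on $\{0,a\}\times\{0,b\}$. By Hoeffding's inequality, with probability $1-o(1)$ the graph is strongly connected and, for all odd $l$, the ratio is $(1+O(r^{-4}))\frac{a(2-b-ab)}{b(2-a-ab)}$. The quotient of the two main terms is
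\[
\frac{(2-b-ab)(2-a)}{(2-a-ab)(2-b)}=1+\frac{ab(a-b)}{(2-a-ab)(2-b)}\ge1+cr^{-3}.
\]

Fix $j\in U_T$ and $k\in U_0$, and let $\bar\omega$ be the stationary law of $\overline W$. Both agents have out-degree $N$. Multiplying over the $r^4$ odd values of $l$ shows that the stationary law of $W(G)$ satisfies $\omega_j/\omega_k\ge e^{cr}\,\bar\omega_j/\bar\omega_k$ with probability $1-o(1)$. Apply Lemma \ref{lem:consensus} with $K=r\,\bar\omega_j/\bar\omega_k$, taking $\varepsilon$ small enough for all of the finitely many graphs. All entries of $\bar x(\infty)$ are then $o(1)$, while all entries of $x(G,\infty)$ are $1-o(1)$ with probability $1-o(1)$.
\end{proof}

\section{Final Remarks}\label{sec:remarks}

For homogeneous directed random networks, the validity of the mean-field model can be certified from the effective resistance of the average network, with no information about the agents. When $R\log n\to0$, an optimal mean-field policy is asymptotically optimal for the stochastic problem \eqref{eq:opt} itself, even if policies change the stubbornness of the agents. For directed graphs, this provides the concentration inequalities sought in \cite{GSV}, allows unequal arc probabilities, and removes the assumption of minimal stubbornness.

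Some questions remain open. When $R\gg1/d$, our upper and lower bounds differ by a factor of up to $\sqrt{\log n}$, and the lower bound is proved only under \eqref{eq:regime}. Our spatial examples have fixed positions, since random positions make the arcs dependent. Finally, the proof uses homogeneity mainly through \eqref{eq:mean} and the symmetry of $m$ and $\overline W$. Proposition \ref{prop:counter} shows that some condition of this kind is necessary, and it would be interesting to find the weakest one.

\end{document}
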